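# A SHORT PROOF OF THE BOUNDEDNESS CRITERION FOR BILINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note concerns the existence of optimal solutions of the *bilinear programming problem* with disjoint constraints.

PROBLEM BLP. Maximize

$$F(x,y)=a^{\mathrm T}x+b^{\mathrm T}y+y^{\mathrm T}Qx \tag{1.1}$$

subject to

$$x\in X=\{x\in R^n\mid Ax=c,\ x\ge 0\}, \tag{1.2}$$

$$y\in Y=\{y\in R^m\mid By=d,\ y\ge 0\}. \tag{1.3}$$

The data are real matrices and vectors of matching sizes. Throughout, $X$ and $Y$ are nonempty, and either of them may be unbounded.

Example 1. Take $X=Y=[0,+\infty)$. Starting from the vertex $(0,0)$, the function $x$ grows without bound when the first variable moves, the function $y$ when the second moves, and the function $xy$ only when both move.

The main theorem of Czochralska ([3], Theorem 1) says that these three kinds of growth are the only obstacles to boundedness. Her proof is the simplest earlier one known to us. It takes for granted the decomposition theorem, by which each of $X$, $Y$ is the sum of a cone and the convex hull of its vertices. It then expands $F$ along both decompositions, treats the three necessary conditions by separate limit arguments, and ends with the Weierstrass theorem.

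For bounded $X$ and $Y$, attainment at a pair of vertices is in Konno [6]. Frank and Wolfe [5] and Eaves [4] give existence theorems for general quadratic programs, and Plutenko [8] proves attainment over ordered fields. These results are more general and their proofs are longer. Audet, Hansen, Jaumard and Savard [1] study problem BLP through maxmin reformulations and show that deciding its boundedness is strongly NP-hard.

We prove the full criterion directly from the definitions. The three conditions and the inequality $F\le M$ are read as four cases of one inequality for a bilinear form. Necessity then takes a single passage to the limit, and sufficiency a single identity applied to a smallest counterexample. The proof uses no decomposition theorem, no compactness and no result of linear programming. It also produces an optimal pair of vertices, for which [3] gives a separate argument (Theorem 2 there).

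The two devices involved are classical, and only their direct use for this criterion is offered as new. Homogenization is standard for polyhedra, and a homogenized form with the bound as a parameter is used for bilinear problems over ellipsoids by Burer and Anstreicher ([2], Section 3). Reduction of supports goes back to Carathéodory. The versions closest to ours are those of Rockafellar [9] and of Müller and Regensburger ([7], Lemma 2 and Theorem 3), who combine it with homogenization to derive the decomposition theorem itself. We need only one splitting step and never construct a decomposition.

Section 2 contains the criterion and its proof. Section 3 deduces the stopping rule of the algorithm in [3], and Section 4 illustrates the splitting step.

**2. Boundedness and attainment in problem BLP.** Let $X_{\mathrm p}$ and $Y_{\mathrm p}$ be the convex hulls of the vertices (extreme points) of $X$ and $Y$, and put

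$$X_{\mathrm c}=\{x\mid Ax=0,\ x\ge0\},\qquad Y_{\mathrm c}=\{y\mid By=0,\ y\ge0\}.$$

The *support* of a vector is the set of indices of its nonzero coordinates. Call $x\in X$ *minimal* if no other point of $X$ has its support contained in that of $x$, and likewise for $Y$. There are finitely many minimal points, since their supports are distinct. Each of them is a vertex, since the support of an inner point of a segment in $X$ contains the supports of both ends.

THEOREM 1 (Czochralska). *For nonempty $X$ and $Y$, the function $F$ has an upper bound on $X\times Y$ exactly when*

(i) $y^{\mathrm T}Qx\le0$ *on* $X_{\mathrm c}\times Y_{\mathrm c}$,

(ii) $a^{\mathrm T}x+y^{\mathrm T}Qx\le0$ *on* $X_{\mathrm c}\times Y_{\mathrm p}$,

(iii) $b^{\mathrm T}y+y^{\mathrm T}Qx\le0$ *on* $X_{\mathrm p}\times Y_{\mathrm c}$.

Proof. Consider the cones

$$K=\{u=(x,t)\ge0\mid Ax=tc\},\qquad L=\{v=(y,s)\ge0\mid By=sd\}$$

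and, for a number $M$, the bilinear form

$$\Phi(u,v)=y^{\mathrm T}Qx+s\,a^{\mathrm T}x+t\,b^{\mathrm T}y-Mts .$$

For $(t,s)=(0,0),(0,1),(1,0)$ it equals the left-hand side of (i), (ii), (iii), respectively. For $(t,s)=(1,1)$ it equals $F(x,y)-M$.

*Necessity.* Let $F\le M$ on $X\times Y$. For $(u,v)\in K\times L$ with $t,s>0$ we have $\Phi(u,v)=ts\,[F(x/t,y/s)-M]\le0$. Every $(u,v)\in K\times L$ is a limit of such pairs: add $\varepsilon(x^0,1)$ to $u$ and $\varepsilon(y^0,1)$ to $v$, where $(x^0,y^0)\in X\times Y$ and $\varepsilon\downarrow0$. So $\Phi\le0$ on $K\times L$, which includes (i)-(iii).

*Sufficiency.* Let $M$ be any upper bound for $F$ on the finitely many pairs of minimal points. Suppose that $\Phi(u,v)>0$ for some $(u,v)\in K\times L$. Choose such a pair with the fewest nonzero coordinates, and scale $u$ and $v$ so that $t,s\in\{0,1\}$.

We claim that $x$ is minimal if $t=1$. Otherwise there is $u'=(x',1)\in K$, $u'\ne u$, whose support is contained in that of $u$. Let $\alpha$ and $\beta$ be the least and the greatest of the ratios $u'_j/u_j$ over the support of $u$. The last ratio is $1$ and $u'\ne u$, so $\alpha<\beta$. The vectors $u'-\alpha u$ and $\beta u-u'$ are nonnegative and satisfy the equations of $K$, and each has fewer nonzero coordinates than $u$. The choice of $(u,v)$ now gives the contradiction

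$$0<(\beta-\alpha)\,\Phi(u,v)=\Phi(u'-\alpha u,\,v)+\Phi(\beta u-u',\,v)\le0. \tag{2.1}$$

Thus either $t=0$ and $x\in X_{\mathrm c}$, or $t=1$ and $x$ is minimal, hence in $X_{\mathrm p}$. The same alternative holds for $s$ and $y$. In the four resulting cases, $\Phi(u,v)>0$ contradicts (i), (ii), (iii) or the choice of $M$. Therefore $\Phi\le0$ on $K\times L$, and $t=s=1$ gives $F\le M$ on $X\times Y$. ∎

Remark 1. Minimal points, vertices and basic feasible solutions coincide. Indeed, suppose that $Ah=0$, $h\ne0$, and the support of $h$ lies in that of $x\in X$. Then $x\pm\varepsilon h\in X$ for small $\varepsilon>0$, so $x$ is not a vertex. Hence the columns of $A$ indexed by the support of a vertex are independent, that is, a vertex is basic. A basic point is minimal, since $Ax=c$ has only one solution on independent columns.

The next statement contains Corollary 1 and Theorem 2 of [3].

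COROLLARY 1. *If $F$ is bounded from above on $X\times Y$, then it attains its maximum at a pair of vertices, that is, at a basic feasible solution.*

Proof. Conditions (i)-(iii) hold, so by the proof of sufficiency every upper bound $M$ valid on the pairs of minimal points is valid on $X\times Y$. Such pairs exist, for otherwise every number would bound $F$ on the nonempty set $X\times Y$. Take for $M$ the largest value of $F$ on these pairs. ∎

Remark 2. Theorem 1 and Corollary 1 hold over any ordered field. The only limit in the proof concerns a polynomial $\gamma_0+\gamma_1\varepsilon+\gamma_2\varepsilon^2$ that is nonpositive for all $\varepsilon>0$. If $\gamma_0$ were positive, the value at $\varepsilon=\gamma_0/(\gamma_0+|\gamma_1|+|\gamma_2|)$ would be at least $\varepsilon\gamma_0>0$.

**3. The stopping rule of the algorithm.** The optimality test in Theorem 7 of [3] follows from Corollary 1, so it too is independent of the decomposition theorem. The estimate used below is Czochralska's.

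Fix a basic feasible solution $(x^0,y^0)$, and let $\xi$ and $\eta$ index its nonbasic variables. Elimination of the basic variables gives vectors $p$, $q$ and a matrix $V$ such that, on $X\times Y$,

$$\Delta(x,y):=F(x,y)-F(x^0,y^0)=p^{\mathrm T}x_\xi+q^{\mathrm T}y_\eta+y_\eta^{\mathrm T}Vx_\xi .$$

Define vectors $z$, $w$ and numbers $\sigma$, $\tau$ by

$$z_j=\max_{y\in Y_{\mathrm p}}(V^{\mathrm T}y_\eta)_j\quad(j\in\xi),\qquad w_i=\max_{x\in X_{\mathrm p}}(Vx_\xi)_i\quad(i\in\eta),$$

$$\sigma=\max_{y\in Y_{\mathrm p}}(q+w)^{\mathrm T}y_\eta,\qquad \tau=\max_{x\in X_{\mathrm p}}(p+z)^{\mathrm T}x_\xi .$$

The pair $(x^0,y^0)$ is an *equilibrium point* if $\Delta(x,y^0)\le0$ for all $x\in X$ and $\Delta(x^0,y)\le0$ for all $y\in Y$.

PROPOSITION 1. *Suppose that $F$ is bounded from above on $X\times Y$ and that the basic feasible solution $(x^0,y^0)$ is an equilibrium point. Each of the following conditions implies its optimality:*

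(a) $q+w\le0$;

(b) $p+z\le0$;

(c) $\Delta(x,\cdot)\le0$ *on $Y$ for every vertex $x$ of $X$ with* $p^{\mathrm T}x_\xi>-\sigma$;

(d) $\Delta(\cdot,y)\le0$ *on $X$ for every vertex $y$ of $Y$ with* $q^{\mathrm T}y_\eta>-\tau$.

Proof. By Corollary 1 it is enough to show that $\Delta(x,y)\le0$ when $x$ and $y$ are vertices. For such a pair, $y_\eta\ge0$ gives

$$\Delta(x,y)\le p^{\mathrm T}x_\xi+(q+w)^{\mathrm T}y_\eta\le p^{\mathrm T}x_\xi+\sigma. \tag{3.1}$$

Under (a) we have $\sigma\le0$, while $p^{\mathrm T}x_\xi=\Delta(x,y^0)\le0$. Under (c), inequality (3.1) settles every vertex $x$ not covered by the hypothesis. Cases (b) and (d) follow by exchanging the roles of $x$ and $y$. ∎

Remark 3. Conditions (a) and (b) are (3.27) and (3.26) of [3]. Condition (3.28) there ranks the vertices by nonincreasing $p^{\mathrm T}x_\xi$ and tests them until this value is at most $-\sigma$, so it implies (c). In the same way (3.29) implies (d).

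**4. Numerical examples.** Identity (2.1) needs no distinction between bounded and unbounded edges, as two small cases show.

Example 2. Let $X=\{x\ge0\mid x_1+x_2=2\}$, $u=(1,1,1)$ and $u'=(2,0,1)$. Then $\alpha=0$, $\beta=2$, and

$$u'-\alpha u=(2,0,1),\qquad \beta u-u'=(0,2,1).$$

These vectors represent the two vertices of the segment $X$.

Example 3. Let $X=\{x\ge0\mid x_1-x_2=1\}$, $u=(2,1,1)$ and $u'=(3,2,1)$. Then $\alpha=1$, $\beta=2$, and

$$u'-\alpha u=(1,1,0),\qquad \beta u-u'=(1,0,1).$$

These vectors represent the direction and the vertex of the half-line $X$.

**References**

[1] C. Audet, P. Hansen, B. Jaumard and G. Savard, *A symmetrical linear maxmin approach to disjoint bilinear programming*, Math. Programming 85 (1999), p. 573-592.

[2] S. Burer and K. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017 (2026).

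[3] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17 (1982), p. 495-514.

[4] B. C. Eaves, *On quadratic programming*, Management Sci. 17 (1971), p. 698-711.

[5] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956), p. 95-110.

[6] H. Konno, *A cutting plane algorithm for solving bilinear programs*, Math. Programming 11 (1976), p. 14-27.

[7] S. Müller and G. Regensburger, *Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis*, arXiv:1512.00267 (2015).

[8] D. O. Plutenko, *Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions*, arXiv:2601.17969 (2026).

[9] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in: Combinatorial Mathematics and its Applications, Univ. of North Carolina Press, Chapel Hill 1969, p. 104-127.

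**SUMMARY**

We give a short self-contained proof of Czochralska's criterion for a bilinear program over two nonempty polyhedra in standard form to be bounded from above. After homogenization, necessity follows by continuity and sufficiency by splitting a counterexample of smallest support. The same argument shows that a finite supremum is attained at a pair of vertices.
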